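\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Sharp Sensitivity of Path-Specific Effects\\ with Any Number of Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-specific effects describe through which mediators a treatment acts. In observational studies, their estimates are biased by unobserved confounding of the treatment. Existing bounds based on the marginal sensitivity model (MSM) give every mediator its own sensitivity parameter, and they can become vacuous as the number of mediators grows. In this paper, we determine how sensitive path-specific effects are under the ordinary MSM, where one parameter $\Gamma$ covers all unobserved confounders together. For every observed distribution satisfying positivity, the worst-case bias is of order $\E\min\{1,(\Gamma-1)\sqrt{K}\}$, up to factors $O(\Gamma^2)$. Here, $K$ is an observable count of the records set by the mediation weights. The result holds for discrete and continuous treatments and for any number of discrete or continuous mediators. We then obtain exact constants. For a given outcome, we derive the bound in closed form, up to a second-order error that does not involve the number of mediators. For many weak mediators, we find the exact growth rate of the worst-case Kullback--Leibler divergence at every $\Gamma$, and we show that the sharp envelope converges to an explicit probit shift as $\Gamma\to1$.
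\end{abstract}

\section{Introduction}

Many causal questions concern mechanisms. For example, a physician may ask whether a drug prolongs survival by lowering a biomarker that is measured at every visit, while other patient characteristics also respond to the drug \cite{Vansteelandt}. Such questions are formalized by \emph{path-specific effects} \cite{Avin,Shpitser}, in which some variables react to one treatment value and the remaining variables react to another. In longitudinal studies, the two kinds of variables alternate, and their number grows with the number of visits.

If the treatment is not randomized, one needs a sensitivity analysis. For total effects, a standard tool is the marginal sensitivity model (MSM) \cite{Tan06}. It assumes that all unobserved confounders together change the treatment odds by at most a factor $\Gamma$, and it admits sharp bounds in closed form \cite{DG,DGK}. Frauen, Melnychuk, and Feuerriegel \cite{FMF} brought this approach to path analysis. Their algorithm shifts the conditional distribution of each mediator separately, with one sensitivity parameter per mediator. These shifts compound, so that the interval for a probability can tend to $[0,1]$ even if no mediator is associated with the treatment.

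This leaves a basic question open: \textbf{\emph{what does the assumption used for the total effect imply about the individual paths?}} The MSM bounds the likelihood ratio between the interventional and the observed distribution within each treatment arm. A path-specific distribution, however, is assembled from conditional distributions of different arms, and a bound on the likelihood ratio does not survive this operation.

\textbf{Contributions:} (1)~We characterize the worst-case bias for every observed distribution satisfying positivity, with upper and lower bounds of matching order (Theorem~\ref{thm:main}). The bias is governed by the records of the mediation weights. (2)~For a given outcome, we reduce the problem to the usual MSM formula applied to a pseudo-outcome, with an explicit second-order error (Theorem~\ref{thm:closed}). For binary treatments with overlap $\eta$, the bias is at most $(\Gamma-1)/(2\sqrt\eta)$ for any number of mediators, and this order is optimal (Corollary~\ref{cor:overlap}). (3)~We find the exact constants for many weak mediators (Theorems~\ref{thm:rate} and~\ref{thm:probit}).

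\section{Related work}

\textbf{Marginal sensitivity model:} The MSM is due to Tan \cite{Tan06}. Sharp bounds for total effects were derived in \cite{DG,DGK}, and a version for continuous treatments was proposed in \cite{Jesson}. The closest work to ours is \cite{FMF}. From it, we take the causal query and the view of confounding as a shift of a latent distribution. Its mediator-by-mediator approach was applied to fairness in \cite{Schroeder}. Tan \cite{Tan25} studies time-varying treatments, with one restriction per period.

\textbf{Sensitivity analysis for mediation:} Most of this literature assumes an unconfounded treatment and relaxes the assumptions on the mediator--outcome relationship \cite{DV,TS}. Recent examples are \cite{OL} and, for repeated treatments and multiple mediators, \cite{OHN}. Pe\~na \cite{Pena} allows treatment--outcome confounding with a single unconfounded mediator. These works address other sources of bias than the joint confounding of the treatment with all mediators and the outcome.

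\textbf{Techniques:} Our upper bounds adapt the martingale Carleson embedding and the standard proof of Fefferman's inequality \cite{Garsia}, as well as Burkholder's method of special concave functions \cite{Burkholder}. We also use a maximal inequality of Harremo\"es \cite{Harremoes}. One of our extremal constructions is a form of Kelly betting \cite{Kelly}. The constant in Theorem~\ref{thm:rate} also occurs as a contraction coefficient in local differential privacy \cite{AZ}, and probit limits are familiar from privacy composition \cite{DRS}.

\textbf{Research gap:} We know of no earlier result that determines how the sensitivity of path-specific effects under a single MSM restriction depends on the number of mediators and on their observed distribution.

\section{Path analysis under the marginal sensitivity model}

\textbf{Notation:} All statements are conditional on the observed confounders, which we suppress. We observe a treatment $A$ and variables $V=(V_1,\dots,V_n)$ with values in Euclidean spaces. Here, $V_1,\dots,V_{n-1}$ are causally ordered mediators and $V_n=Y$ is the outcome. We write $\F_i=\sigma(V_1,\dots,V_i)$, and $\Delta X_i=X_i-X_{i-1}$ for any sequence $X$. Let $P_a$ be the observed distribution of $V$ given $A=a$, with expectation $\E_a$. Let $\pi_a=\mathbb{P}(A=a)<1$, so that $\pi_a=0$ for a continuous treatment. Finally, $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

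\subsection{Problem setup}

A structural causal model (SCM) consists of an unobserved variable $U$, assignments $V_i=g_i(A,V_{<i},U)$, and a treatment mechanism $\mathbb{P}(\mathrm{d}a\mid u)=\rho(a,u)\,\mathbb{P}(\mathrm{d}a)$. Let $V(a)$ be the value of $V$ under $do(A=a)$, and let $Q_a$ be its distribution. The SCM is \emph{compatible} with the data if, for every $a$, $V(a)$ has distribution $P_a$ when $U$ is drawn from $\rho(a,u)\,\mathbb{P}(\mathrm{d}u)$.

Fix treatment values $\bar a=(a_1,\dots,a_n)$, and let $\A$ be the set of values that occur. We call $i$ an \emph{$a$-step} if $a_i=a$. We assume \emph{positivity}: the distributions $P_a$, $a\in\A$, are mutually absolutely continuous. Define
\begin{equation}
Q(\mathrm{d}v)=\prod_{i=1}^nQ_{a_i}(\mathrm{d}v_i\mid v_{<i})\qquad\text{and}\qquad P(\mathrm{d}v)=\prod_{i=1}^nP_{a_i}(\mathrm{d}v_i\mid v_{<i}).
\end{equation}
For a function $f$ of $V$ with values in $[0,1]$, our query is $\theta(f)=\int f\,\mathrm{d}Q$. An analysis that ignores confounding reports $\theta_0(f)=\int f\,\mathrm{d}P$. Throughout, $\E$ without a subscript is the expectation under $P$.

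For $f(V)=Y$, this is the query of \cite{FMF} with the expectation functional. A constant $\bar a$ gives a total effect, $\bar a=(0,1)$ gives the cross-world mean in natural effects, and $\bar a=(0,1,0,1,\dots)$ arises in longitudinal mediation and for separable effects \cite{Stensrud,Vansteelandt}.

An SCM has \emph{independent confounders} if $U=(U_1,\dots,U_n)$ has independent components and $g_i$ depends on $U$ only through $U_i$. All components may still affect the treatment. In this case, $Q$ is the distribution of the nested counterfactual defined by $V_i=g_i(a_i,V_{<i},U_i)$. In general, $Q$ is what the mediation formula would return in a randomized trial.

\subsection{Sensitivity model}

For $\Gamma>1$, we set
\begin{equation}\label{eq:band}
\delta_a=(1-\pi_a)(\Gamma-1),\qquad l_a=1-\delta_a/\Gamma\ \ge 1/\Gamma,\qquad h_a=1+\delta_a\ \le\Gamma .
\end{equation}

\begin{definition}[MSM]
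The class $\C$ consists of all compatible SCMs with $l_a\le1/\rho(a,u)\le h_a$ for all $a$ and $u$. The subclass with independent confounders is denoted by $\C_\perp$.
\end{definition}

This is the model of \cite{Tan06} for binary treatments and the model of \cite{Jesson} for continuous treatments. It is also the weighted restriction of \cite{FMF} with weight $\pi_a$, imposed once on the whole vector $U$.

We call a family $(Z^a)_{a\in\A}$ of functions of $V$ \emph{admissible} if $l_a\le Z^a\le h_a$ and $\E_aZ^a=1$. Such a family defines $Q_a=Z^aP_a$, and hence $Q$ and $\theta(f)$.

\begin{lemma}\label{lem:scm}
(a)~Every SCM in $\C$ induces an admissible family. (b)~Every admissible family is induced by an SCM in $\C_\perp$ if $A$ is continuous, and by an SCM in $\C$ if $A$ is binary. (c)~For any treatment, every admissible family with $|Z^a-1|\le\delta_a/(3\Gamma)$ is induced by an SCM in $\C_\perp$.
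\end{lemma}
\begin{proof}
See Appendix~\ref{app:scm}.
\end{proof}

Let $\theta^+(f)$ be the supremum of $\theta(f)$ over admissible families. It is always a valid upper bound, and it is sharp in the two cases of Lemma~\ref{lem:scm}(b). Lower bounds follow by replacing $f$ with $1-f$. We also study the \emph{worst-case bias}
\begin{equation}
R=\sup_{\C_\perp}\ \sup_{0\le f\le1}|\theta(f)-\theta_0(f)|=\sup_{\C_\perp}\TV(P,Q).
\end{equation}

\section{Bounding path-specific effects under the MSM}

\subsection{Spending and refilling the confounding budget}

We begin with the idea. The process $Z^a_i=\E_a[Z^a\mid\F_i]$ is a $P_a$-martingale with values in $[l_a,h_a]$. The density of $Q$ with respect to $P$ on $\F_i$ is
\begin{equation}\label{eq:L}
L_i=\prod_{j\le i}(1+r_j),\qquad r_j=\frac{Z_j^{a_j}}{Z_{j-1}^{a_j}}-1 .
\end{equation}
Hence, $Z^a$ creates bias by moving at $a$-steps. A bounded martingale has bounded total variance, so each arm has a finite budget to spend. Under $P$, however, $Z^a$ can drift at the other steps. It can thus return to the middle of its interval and spend the budget again. Such a refill can only be guaranteed on events that are more likely under $P$ than under $P_a$. This is measured by the \emph{mediation weights}
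\begin{equation}
w_i^a=\frac{\mathrm{d}P}{\mathrm{d}P_a}\Big|_{\F_i}=\prod_{j\le i}\frac{\mathrm{d}P_{a_j}(\cdot\mid V_{<j})}{\mathrm{d}P_a(\cdot\mid V_{<j})}(V_j).
\end{equation}
They form a positive $P_a$-martingale that does not move at $a$-steps. Roughly, one new budget becomes available whenever the weight doubles its previous record. The budget can only be spent at steps where something unpredictable happens.

\begin{definition}[Record count]
Step $i$ is \emph{informative} unless $V_i$ is an atom of $P_{a_i}(\cdot\mid V_{<i})$ with mass larger than $1/2$. Let $\bar w_i^a$ be the maximum of $w_j^a$ over the informative $a$-steps $j\le i$, and $\bar w^a_i=0$ if there are none. With $0/0=0$, we define
\begin{equation}
K_i^a=\sum_{j\le i}\frac{\Delta\bar w_j^a}{\bar w_j^a}\qquad\text{and}\qquad K=\sum_{a\in\A}(1-\pi_a)^2K_n^a .
\end{equation}
\end{definition}

The first record in an arm counts $1$, and a record that doubles the previous one counts $1/2$. For continuous variables, every step is informative. The distribution of $K$ under $P$ is determined by the observed data and does not involve $\Gamma$.

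\begin{theorem}\label{thm:main}
Let $\Psi=\E\min\{1,(\Gamma-1)\sqrt K\}$. For every $n$, $\bar a$, $\Gamma>1$, and every observed distribution satisfying positivity,
\begin{equation}\label{eq:main}
\frac{\Psi}{1500\,\Gamma}\ \le\ R\ \le\ 17\,\Gamma^2\,\Psi .
\end{equation}
The upper bound holds for every admissible family, and thus also over $\C$. Moreover,
\begin{equation}\label{eq:break}
R\ge1-\E\exp\big(-(\Gamma-1)^2K/(120\,\Gamma)^2\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} applies to each observed distribution separately. It therefore yields an exact criterion for any collection of studies, such as one study recorded on finer and finer time grids: \emph{the bias vanishes uniformly as $\Gamma\to1$ if and only if the record counts are bounded in probability.} At the other extreme, if $K\to\infty$ in probability, then $R\to1$ for every fixed $\Gamma>1$.

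\subsection{Closed-form bounds for a given outcome}

We now fix $f$. Define
\begin{equation}
N_a=\E_a\Big[\max_{i:\,a_i=a}w_i^a\Big],\qquad \kappa^2=\sum_{a\in\A}\delta_a^2N_a,\qquad D_a=\KL(P\,\|\,P_a).
\end{equation}
Each weight has mean one and is constant on a block of consecutive $a$-steps. Hence, $N_a$ lies between $1$ and the number of such blocks. We also have $N_a-1-\log N_a\le D_a$ (Appendix~\ref{app:closed}). With $\mu_i=\E[f\mid\F_i]$, we define the pseudo-outcomes
\begin{equation}
\varphi_a=\sum_{i:\,a_i=a}w_{i-1}^a\,(\mu_i-\mu_{i-1}).
\end{equation}
These are the terms of the efficient influence function of the mediation formula \cite{TS,Zhou}. Let $\mathrm{CVaR}_a(\varphi)=(1+\Gamma)\int_{\Gamma/(1+\Gamma)}^1F^{-1}(u)\,\mathrm{d}u$, where $F$ is the distribution function of $\varphi$ under $P_a$.

\begin{theorem}\label{thm:closed}
Every admissible family satisfies $\TV(P,Q)\le\kappa/2$ and
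\begin{equation}\label{eq:expansion}
\Big|\theta(f)-\theta_0(f)-\sum_{a\in\A}\E_a[Z^a\varphi_a]\Big|\le\kappa^2 .
\end{equation}
Consequently, $|\theta^+(f)-\theta_0(f)-B(f)|\le\kappa^2$, where
\begin{equation}
B(f)=(1-\Gamma^{-1})\sum_{a\in\A}(1-\pi_a)\,\mathrm{CVaR}_a(\varphi_a).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

The term $B(f)$ is the total-effect formula of \cite{DGK}, applied to $\varphi_a$. It is of first order in $\Gamma-1$, and the error is of second order. Expansions in an influence function are standard; the point here is that the remainder is controlled by the $N_a$, however large $n$ is. Since Eq.~\eqref{eq:expansion} holds for all admissible families, it also covers the difference of two queries, such as a natural indirect effect. One applies $\mathrm{CVaR}_a$ to the difference of the pseudo-outcomes and adds the two errors.

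\begin{corollary}[Overlap]\label{cor:overlap}
Let $A$ be binary, with $\eta\le\mathbb{P}(A=1\mid V_{<n})\le1-\eta$ for some $\eta\in(0,1/2]$. Then, $N_a\le(1-\eta)/\eta$ and
\begin{equation}
R\le\tfrac12(\Gamma-1)\sqrt{\min\{n,1/\eta\}} .
\end{equation}
Conversely, for all $n$ and $\eta$, there are a path $\bar a$ and an observed distribution with this overlap for which $R\ge(c/\Gamma)\min\big\{1,(\Gamma-1)\sqrt{\min\{n,1/\eta\}}\big\}$, where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Thus, weak confounding can only cause a large bias if there are many mediators \emph{and} these mediators predict the treatment almost perfectly.

\subsection{Exact constants for many weak mediators}

For $m\le1/2$, we call a problem \emph{$m$-fine} if the conditional distributions $P_{a_i}(\cdot\mid v_{<i})$ have no atoms and if, for each $a\in\A$, we have $w_j^a\le(1+m)\,w_i^a$ whenever $i<j$ and none of $i+1,\dots,j$ is an $a$-step. For an alternating path and small $m$, this says that each variable adds little information about the treatment. Define
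\begin{equation}
\lambda_a(\Gamma)=\Big(\frac{\sqrt{h_a}-\sqrt{l_a}}{\sqrt{h_a}+\sqrt{l_a}}\Big)^2 .
\end{equation}
For continuous treatments, $\lambda_a(\Gamma)=\big((\Gamma-1)/(\Gamma+1)\big)^2$. This constant is the exact rate at which the observable divergence $D_a$ can be converted into confounding bias.

\begin{theorem}\label{thm:rate}
Let $D^+$ be the supremum of $\KL(P\,\|\,Q)$ over admissible families. For every observed distribution satisfying positivity and every $\Gamma'>\Gamma$,
\begin{equation}\label{eq:rateup}
D^+\le\sum_{a\in\A}\lambda_a(\Gamma')\Big(D_a+\log\frac{\Gamma(\Gamma'-1)}{\Gamma'-\Gamma}\Big).
\end{equation}
For every $m$-fine problem,
\begin{equation}\label{eq:ratelow}
D^+\ge\frac{1}{1+8m\Gamma^4}\sum_{a\in\A}\big(\lambda_a(\Gamma)D_a-\Gamma^2\delta_a^2\big).
\end{equation}
In particular, for fixed $\Gamma$, $\A$, and $(\pi_a)$, we have $D^+/\sum_a\lambda_a(\Gamma)D_a\to1$ as $m\to0$ and $\sum_aD_a\to\infty$.
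\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

In the limit in which the bias neither vanishes nor becomes trivial, we obtain the exact envelope of the bounds. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:probit}
Consider a sequence of problems with fixed $\A$ and $(\pi_a)$, and with $\Gamma\to1$. Suppose that $\frac12\delta_a^2\log w_n^a$ converges in $P$-probability to a constant $\sigma_a^2$ for each $a$, and that $\sigma^2=\sum_a\sigma_a^2>0$. Then, for every $\alpha\in(0,1)$,
\begin{equation}
\limsup\ \sup\{\theta^+(f):\theta_0(f)=\alpha\}\ \le\ \Phi\big(\Phi^{-1}(\alpha)+\sigma\big).
\end{equation}
If the problems are $m$-fine with $m\to0$, the limit exists and equals the right-hand side.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Hence, confounding moves any path-specific probability by at most $\sigma$ on the probit scale, and no smaller shift is valid for all outcomes. For continuous treatments and $\log w^a_n\approx D_a$, the shift is $\sigma\approx(\Gamma-1)\sqrt{\sum_aD_a/2}$.

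\section{Examples}

We illustrate the results analytically. In all three examples, $A$ is binary, $\pi_0=\pi_1=1/2$, and $\bar a$ alternates.

\textbf{Unassociated mediators:} Let $1001$ mediators be independent fair coins in both arms, let $Y$ be their majority, and let $\Gamma=1.2$. The algorithm of \cite{FMF}, run with this parameter for every mediator, can move each coin to $13/24$ or $11/24$. By Hoeffding's inequality, its interval contains $[0.04,0.96]$. If $\Gamma$ instead bounds all confounders together, then $N_0=N_1=1$, and Theorem~\ref{thm:closed} places the query in $[0.42,0.58]$.

\textbf{Competing risks:} Let the $V_i$ indicate, in turn, a competing event and the event of interest in successive time intervals, as for separable effects \cite{Stensrud}. Suppose that all hazards lie in $(0,1/2)$ and that the sequence is deterministic after the first event. Each realization then has at most one informative step, so $K\le1/4$. Theorem~\ref{thm:main} gives $R=O(\Gamma-1)$ as $\Gamma\to1$, uniformly over all time grids and without any bound on the overlap.

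\textbf{Weak continuous mediators:} Let the $V_i$ be independent within each arm, with density $(1\pm\beta v)/2$ on $[-1,1]$, where the sign is given by the arm and $0<\beta\le1/5$. Then, $D_a\sim n\beta^2/3$ as $\beta\to0$ and $n\to\infty$. If $n\beta^2$ is bounded, Theorem~\ref{thm:closed} gives $R=O(\Gamma-1)$. If $\beta$ is fixed and $n\to\infty$, then $K\to\infty$, and $R\to1$ for every $\Gamma>1$. In between, if $\beta\to0$, $\Gamma\to1$, and $(\Gamma-1)\beta\sqrt{n/12}\to\sigma>0$, Theorem~\ref{thm:probit} gives the probit shift $\sigma$.

\section{Discussion}

\textbf{Assumptions:} As in \cite{FMF}, we bound the confounding of the treatment, and we do not address mediator--outcome confounding. For continuous treatments, sharpness refers to SCMs that need not be continuous in the dose. Smoothness assumptions may give narrower bounds.

\textbf{Scope of sharpness:} Theorem~\ref{thm:main} holds with independent confounders for every type of treatment. Its numerical constants are far from optimal, so Theorems~\ref{thm:closed} and~\ref{thm:rate} are better suited for computing intervals. The upper bounds in Theorems~\ref{thm:closed}--\ref{thm:probit} are always valid, but we have shown their constants to be exact only in the two cases of Lemma~\ref{lem:scm}(b). For a discrete treatment with independent confounders, Lemma~\ref{lem:scm}(c) and Eq.~\eqref{eq:expansion} show that a bias of at least $B(f)/(3\Gamma)-\kappa^2$ is attained. The exact constant in this case remains open.

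\textbf{Estimation:} Our results concern identification. The weights and pseudo-outcomes are already computed by standard estimators of path-specific effects \cite{Zhou}. We leave their sampling error to future work.

\textbf{Conclusion:} A single sensitivity parameter suffices for path analysis with any number of mediators. How far confounding is amplified along a path can be read off the observed data, from the records of the mediation weights.

\appendix

\section{Proof of Lemma~\ref{lem:scm}}\label{app:scm}

\textbf{Part (a):} Compatibility gives $\mathrm{d}P_a/\mathrm{d}Q_a$ as the conditional mean of $\rho(a,U)$ given $V(a)$. This lies in $[1/h_a,1/l_a]$.

\textbf{Part (c) and continuous treatments:} Set $Q_a=P_a$ for $a\notin\A$. Let each $U_i$ consist of uniform variables $U_{i,b}$, $b\in\A\cup\{*\}$, all independent. Let $g_i(a,v_{<i},\cdot)$ sample from $Q_a(\cdot\mid v_{<i})$, using $U_{i,a}$ if $a\in\A$ and $U_{i,*}$ otherwise. Put $\xi_a=1/Z^a(V(a))-1$ for $a\in\A$, and $\xi_a=0$ otherwise. Define
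\[
\rho(a,U)=1+\xi_a-\sum_{b\in\A\setminus\{a\}}\frac{\pi_b}{1-\pi_b}\,\xi_b .
\]
The integral over $a$ equals $1+\sum_b\pi_b\xi_b-\sum_b\pi_b\xi_b=1$. For $b\ne a$, the variable $\xi_b$ has mean zero and is independent of $V(a)$. Hence, the conditional mean of $\rho(a,U)$ given $V(a)$ is $1+\xi_a=\mathrm{d}P_a/\mathrm{d}Q_a$, as compatibility requires.

It remains to check $1/h_a\le\rho\le1/l_a$. For continuous $A$, the sum vanishes and this is immediate. In case (c), $Z^b\ge2/3$ gives $|\xi_b|\le\frac12(1-\pi_b)(1-\Gamma^{-1})$. Therefore, $|\rho(a,U)-1|\le(1-\pi_a)(1-\Gamma^{-1})=\delta_a/\Gamma$. This suffices, because $1-1/h_a\ge\delta_a/\Gamma$ and $1/l_a-1\ge\delta_a/\Gamma$.

\textbf{Binary treatments:} We use a two-valued latent propensity score, in the spirit of \cite{DG,DGK}. Let $e_-=\pi_1/h_1=1-\pi_0/l_0$ and $e_+=\pi_1/l_1=1-\pi_0/h_0$. The functions $e^1=\pi_1/Z^1$ and $e^0=1-\pi_0/Z^0$ take values in $[e_-,e_+]$, and $e^a$ has mean $\pi_1$ under $Q_a$. For each $a$, draw $V(a)\sim Q_a$, and then draw $e\in\{e_-,e_+\}$ with conditional mean $e^a(V(a))$. The distribution of $e$ is the same for both $a$, since it is determined by its mean. We can thus join the two constructions along $e$. Set $U=(e,V(0),V(1))$, $g_i(a,v_{<i},U)=V_i(a)$, and $\mathbb{P}(A=1\mid U)=e$. This SCM is compatible and satisfies the MSM. \qed

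\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two facts throughout the remaining proofs. First, $\E[X]=\E_a[w_i^aX]$ for $\F_i$-measurable $X$. Second, at an $a$-step, $V_i$ has the same conditional distribution under $P$ and $P_a$. In particular, $\E[r_i\mid\F_{i-1}]=0$.

Let $T_i=\sum_a\delta_a^2K_i^a$, so that $T_n=(\Gamma-1)^2K$. Let $I_i$ be the indicator that step $i$ is informative. Note that $I_i=1$ implies $T_i>0$.

\subsection{Upper bound}

Fix an admissible family. Let $\tau$ be the first $i$ with $L_i>2$ or $T_i>1$, and let $\tau=n$ if there is none. Since $\Delta T_i\le(\Gamma-1)^2$, we have $T_\tau\le\Gamma^2$, and thus $\E\sqrt{T_\tau}\le\Gamma\Psi$. Put $\gamma_i=T_i^{-1/2}$ if $i\le\tau$ and $T_i>0$, and $\gamma_i=0$ otherwise.

\textbf{Step 1: The records control the increments.} Fix $a$ and drop it from the notation. With $d=\max\{h-Z_k,Z_k-l\}$,
\[
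\E_a\Big[\sum_{i\ge k}(\Delta Z_i)^2\,\Big|\,\F_k\Big]\le d^2+(h-Z_k)(Z_k-l)=d\,(h-l)\le(h-l)^2 .
\]
At an informative $a$-step, $w_i\le\bar w_i=\sum_{k\le i}\Delta\bar w_k$. If $\Delta\bar w_k>0$, then $w_k=\bar w_k$, and $\gamma_i\le\gamma_k$ for all $i\ge k$. Hence,
\begin{align*}
\E\sum_{i:\,a_i=a}I_ir_i^2\gamma_i
&\le\frac1{l^2}\,\E_a\sum_k\Delta\bar w_k\,\gamma_k\sum_{i\ge k}(\Delta Z_i)^2\\
&\le\frac{(h-l)^2}{l^2}\,\E_a\sum_k\Delta\bar w_k\,\gamma_k=\frac{(h-l)^2}{l^2}\,\E\sum_k\Delta K^a_k\,\gamma_k .
\end{align*}
By Eq.~\eqref{eq:band}, $(h-l)/l\le(\Gamma+1)\delta$. We sum over $a$ and use $\sum_k\Delta T_k\,\gamma_k\le2\sqrt{T_\tau}$ to obtain
\begin{equation}\label{eq:step1}
\E\sum_iI_ir_i^2\gamma_i\le2(\Gamma+1)^2\,\E\sqrt{T_\tau}.
\end{equation}

\textbf{Step 2: The bias up to time $\tau$.} Let $E\in\F_\tau$ and $p_i=P(E\mid\F_i)$. If the conditional distribution of $V_i$ has an atom of mass larger than $1/2$, let $p_i^\circ$ be the value that $p_i$ takes at this atom. Otherwise, let $p_i^\circ=p_{i-1}$. Then, $p_i^\circ$ is $\F_{i-1}$-measurable, and $d_i=p_i-p_i^\circ$ vanishes unless $I_i=1$.

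We have $(p_i^\circ-p_{i-1})^2\le2\operatorname{Var}(p_i\mid\F_{i-1})$, and so $\E[d_i^2\mid\F_{i-1}]\le3\operatorname{Var}(p_i\mid\F_{i-1})$. Since $|d_k|\le1$ and $\operatorname{Var}(p_n\mid\F_k)\le1/4$, it follows that $\E[\sum_{i\ge k}d_i^2\mid\F_k]\le2$. Summation by parts gives
\begin{equation}\label{eq:step2}
\E\sum_{i\le\tau}\sqrt{T_i}\,d_i^2\le\E\sum_{k\le\tau}\big(\sqrt{T_k}-\sqrt{T_{k-1}}\big)\sum_{i\ge k}d_i^2\le2\,\E\sqrt{T_\tau}.
\end{equation}
Because $\E[r_i\mid\F_{i-1}]=0$,
\[
Q(E)-P(E)=\E\sum_{i\le\tau}L_{i-1}r_i\,p_i=\E\sum_{i\le\tau}L_{i-1}I_ir_i\,d_i .
\]
Here, $L_{i-1}\le2$. Let $\TV_\tau$ be the total variation distance on $\F_\tau$. The Cauchy--Schwarz inequality and Eqs.~\eqref{eq:step1} and~\eqref{eq:step2} yield
\[
\TV_\tau\le4(\Gamma+1)\,\E\sqrt{T_\tau}\le8\Gamma^2\Psi .
\]

\textbf{Step 3: Removing the stopping time.} For any event $E$, the event $E\cap\{\tau=n\}$ belongs to $\F_\tau$. Thus, $P(E)-Q(E)\le\TV_\tau+P(\tau<n)$. Furthermore, $P(L_\tau>2)\le(Q-P)(L_\tau>2)\le\TV_\tau$ and $P(T_n>1)\le\Psi$. Hence, $\TV(P,Q)\le2\,\TV_\tau+\Psi\le17\,\Gamma^2\Psi$.

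\subsection{Lower bound}

\textbf{Step 1: A martingale that spends and refills.} Fix $a$. We construct a $P_a$-martingale $s$ in rounds. Each round starts with $s=0$ and consists of two phases. The construction stops at time $n$.

\emph{Spending phase.} The process moves only at $a$-steps. Let $x\in[-1,1]$ be its current value. We describe the move for $x\ge0$; for $x<0$, we use its mirror image.
\begin{itemize}
\item Suppose that $V_i$ has an atom of conditional mass $p>1/2$. Move to $(x-1+p)/p\in[-1,1]$ on this atom, and to $1$ elsewhere.
\item Otherwise, choose a set of conditional mass $b\in[1/3,1/2]$. Move to $(x+1-b)/b\in[1,5]$ on this set, and to $-1$ elsewhere.
\end{itemize}
Both moves have mean $x$. The set in the second case can be chosen measurably as follows. Code $V_i$ as a real number, and let $q$ be its lower $1/3$-quantile. Either $(-\infty,q]$ or $\{q\}$ has mass in $[1/3,2/3]$, and we take this set or its complement. The phase ends at its first informative $a$-step $t$, where $1\le|s_t|\le5$.

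\emph{Refilling phase.} For $i\ge t$, let $u_i=(2-w_i^a/w_t^a)_+$. As long as $u_{i-1}>0$, set
\[
s_i=s_{i-1}\,\frac{u_i}{\E_a[u_i\mid\F_{i-1}]} .
\]
By Jensen's inequality, the denominator is at least $u_{i-1}$. Since $u_t=1$, we obtain $|s_i|\le5u_i\le10$. In this phase, $s$ does not move at $a$-steps, because $w^a$ does not. The phase ends as soon as $w_i^a\ge2w_t^a$. Then, $s_i=0$, and the next round starts.

Let $S_{a,j}$ be the value of $s$ at the end of the $j$-th spending phase, or at time $n$ if this phase is unfinished. Let $J_a$ be the number of finished spending phases. An informative $a$-step either ends a spending phase or lies in a refilling phase. In the first case, it adds at most $1$ to $K^a$. During a refilling phase, $\bar w^a$ at most doubles, so $K^a$ grows by at most $\log2$. Hence,
\begin{equation}\label{eq:KJ}
K_n^a\le2J_a\le2\sum_jS_{a,j}^2 .
\end{equation}

\textbf{Step 2: The confounding mechanism.} Choose signs $\omega_{a,j}\in\{-1,1\}$, and let $\epsilon_a=\delta_a/(30\Gamma)$. During round $j$, set $Z_i^a=1+\epsilon_a\omega_{a,j}s_i$. Since the rounds change at stopping times at which $s=0$, this is a $P_a$-martingale. It satisfies $|Z_n^a-1|\le\delta_a/(3\Gamma)$. By Lemma~\ref{lem:scm}(c), the family $(Z_n^a)$ is induced by an SCM in $\C_\perp$. In Eq.~\eqref{eq:L}, the factors of a spending phase telescope, and those of a refilling phase equal one. Therefore,
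\[
L_n=\prod_{a,j}\big(1+\epsilon_a\omega_{a,j}S_{a,j}\big),\qquad\text{where}\qquad\sum_{a,j}\epsilon_a^2S_{a,j}^2\ge\frac{T_n}{1800\,\Gamma^2}
\]
by Eq.~\eqref{eq:KJ}. Neither $P$ nor the $S_{a,j}$ depend on the signs.

\textbf{Step 3: Random signs.} Let the signs be independent and uniform, and fix a realization of $V$. Then, $\log L_n=c+X$, where $c$ does not depend on the signs and $X=\sum_{a,j}\omega_{a,j}\operatorname{artanh}(\epsilon_aS_{a,j})$. The variance $v^2$ of $X$ is at least $T_n/(1800\,\Gamma^2)$. Since $\E_\omega X^4\le3v^4$, the Paley--Zygmund inequality shows that $|X|\ge v/2$ with probability at least $3/16$. By the symmetry of $X$ and the subadditivity of $\min\{1,|\cdot|\}$,
\[
\E_\omega\min\{1,|c+X|\}\ge\tfrac12\,\E_\omega\min\{1,2|X|\}\ge\tfrac3{32}\min\{1,v\}.
\]
We now use $|e^y-1|\ge(1-e^{-1})\min\{1,|y|\}$ and $\TV(P,Q)=\frac12\E|L_n-1|$. This gives
\[
R\ge\E_\omega\TV(P,Q)\ge\frac{3(1-e^{-1})}{64\sqrt{1800}}\,\frac{\Psi}{\Gamma}\ge\frac{\Psi}{1500\,\Gamma}.
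\]
Finally, $1-\TV(P,Q)=\E\min\{1,L_n\}\le\E\sqrt{L_n}$, and $\frac12(\sqrt{1+y}+\sqrt{1-y})\le e^{-y^2/8}$ for $|y|\le1$. Averaging over the signs proves Eq.~\eqref{eq:break}. \qed

\section{Proofs of the closed-form bounds}\label{app:closed}

\subsection{Proof of Theorem~\ref{thm:closed}}

\textbf{An embedding inequality:} Let $x_i\ge0$ be adapted, with $\E_a[\sum_{i\ge k}x_i\mid\F_{k-1}]\le C$ for all $k$. Let $w_k^*$ be the maximum of $w^a_i=w_{i-1}^a$ over all $a$-steps $i\le k$, and $w^*_k=0$ if there are none. This is $\F_{k-1}$-measurable, and so
\begin{equation}\label{eq:carleson}
\E\sum_{i:\,a_i=a}x_i\le\E_a\sum_iw_i^*x_i=\E_a\sum_k\Delta w_k^*\sum_{i\ge k}x_i\le C\,N_a .
\end{equation}
First, take $x_i=(\Delta Z_i^a)^2$. We can choose $C=(h_a-l_a)^2/4\le\delta_a^2$. Second, take $x_i=y_i-1-\log y_i$ with $y_i=Z_i^a/Z_{i-1}^a$. The conditional sum is then $\log Z_{k-1}^a-\E_a[\log Z^a\mid\F_{k-1}]$. By Hoeffding's lemma, this is at most $\log^2(h_a/l_a)/8$. Moreover, $\log(h_a/l_a)\le(h_a-1)+(1/l_a-1)\le2\delta_a$. We obtain
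\begin{equation}\label{eq:two}
\E\sum_{i:\,a_i=a}(\Delta Z_i^a)^2\le\delta_a^2N_a\qquad\text{and}\qquad\KL(P\,\|\,Q)=\E\sum_i\big(r_i-\log(1+r_i)\big)\le\frac{\kappa^2}2 .
\end{equation}
Pinsker's inequality gives $\TV(P,Q)\le\kappa/2$.

\textbf{The expansion:} At an $a$-step, both $\Delta Z_i^a$ and $\Delta\mu_i$ have conditional mean zero under $P$. Hence,
\[
\E_a[Z^a\varphi_a]=\sum_{i:\,a_i=a}\E[Z_i^a\,\Delta\mu_i]=\E\Big[f\sum_{i:\,a_i=a}\Delta Z_i^a\Big].
\]
The quantity in Eq.~\eqref{eq:expansion} is thus the absolute value of $\E[f\cdot(L_n-1-\sum_i\Delta Z_i^{a_i})]$, where $\Delta Z_i^{a_i}=Z_i^{a_i}-Z_{i-1}^{a_i}$. We decompose
\[
L_n-1-\sum_i\Delta Z_i^{a_i}=(L_n-1-\log L_n)-\sum_i\big(r_i-\log(1+r_i)\big)+\sum_i\Big(\frac1{Z_{i-1}^{a_i}}-1\Big)\Delta Z_i^{a_i}.
\]
The first two terms form a difference of nonnegative variables that both have mean $\KL(P\,\|\,Q)$. As $0\le f\le1$, they contribute at most $\kappa^2/2$ in absolute value. The third term is a $P$-martingale with mean zero. Since $|1/Z_{i-1}^a-1|\le\delta_a$ and $N_a\ge1$, Eq.~\eqref{eq:two} bounds its variance by $\sum_a\delta_a^4N_a\le\kappa^4$. Its covariance with $f$ is therefore at most $\kappa^2/2$ in absolute value. This proves Eq.~\eqref{eq:expansion}.

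\textbf{The linear problem:} As in the case without mediators \cite{DG,FMF}, $\E_a[Z^a\varphi_a]$ is maximized by setting $Z^a=h_a$ on the upper tail of $\varphi_a$ and $Z^a=l_a$ below it, with an intermediate value on an atom at the threshold. The constraint $\E_aZ^a=1$ fixes the mass of the tail at $1/(1+\Gamma)$. Since $\E_a\varphi_a=0$, the maximum is $(\delta_a/\Gamma)\,\mathrm{CVaR}_a(\varphi_a)$. \qed

\subsection{Proof of Corollary~\ref{cor:overlap}}

\textbf{A maximal inequality:} We recall the bound of \cite{Harremoes}. Let $w=w_{n-1}^a$, $w^*=\max_{0\le i<n}w_i^a$, and $N=\E_aw^*\ge N_a$. Doob's inequality $t\,P_a(w^*\ge t)\le P(w^*\ge t)$ and Jensen's inequality give
\[
N-1\le\E\log w^*\le\E\log w+\log\E[w^*/w]=\E\log w+\log N .
\]
The function $\psi(t)=t-1-\log t$ increases on $[1,\infty)$. Hence, $\psi(N_a)\le\E\log w_{n-1}^a\le D_a$. This step does not use overlap.

\textbf{Upper bound:} The case $|\A|=1$ is immediate, so let $\A=\{0,1\}$ and $\Lambda=(1-\eta)/\eta$. For $i<n$, the processes $x_i=\pi_0/w_i^0$ and $y_i=\pi_1/w_i^1$ are $P$-martingales, and at most one of them moves at each step. The ratio $y_i/x_i$ is the odds of $A=1$ given $\F_i$, so it lies in $[1/\Lambda,\Lambda]$. Consider
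\[
W(x,y)=-\log x-\log y-\psi\big(\max\{x/y,\,y/x\}\big).
\]
For $x\ge y$, we have $W=1-2\log y-x/y$, which is linear in $x$. For $x\le y$, we have $W=1-2\log x-y/x$, which is concave in $x$. The two slopes agree at $x=y$. By symmetry, $W$ is concave in each argument, and so $W(x_i,y_i)$ is a supermartingale. This yields $\E\log w_{n-1}^0+\E\log w_{n-1}^1\le\psi(\Lambda)$. Both terms are nonnegative, and therefore $N_a\le\Lambda$. Since also $N_a\le n$ and $\delta_0^2+\delta_1^2\le(\Gamma-1)^2$, the claim follows from $R\le\kappa/2$.

\textbf{Lower bound:} Let $\pi_1=1/2$, and let $\bar a$ alternate. Let $V_i$ consist of a binary variable $B_i$ and an independent fair coin, so that every step is informative. If $\Lambda<3$, set $B_i=0$. Then, $K\ge1/4$ and $1/\eta<4$.

Now let $\Lambda\ge3$. As long as all earlier $B_j$ are zero, let $B_i=1$ with probability $1/(\Lambda-1)$ in arm $a_i$, and with probability $\Lambda/(2\Lambda-2)$ in the other arm. After the first one, set $B_i=0$. The likelihood ratio of arm $a_1$ to the other arm only takes values in $\{1,2,2/\Lambda,\Lambda\}$, so the overlap condition holds. Let $k=\min\{n,\lfloor(\Lambda+1)/2\rfloor\}\ge\frac14\min\{n,1/\eta\}$. With $P$-probability at least $1/2$, we have $B_1=\dots=B_{k-1}=0$. On this event, each weight doubles between consecutive steps of its arm up to step $k$, and thus $K\ge k/8$. In both cases, Theorem~\ref{thm:main} gives the claim. \qed

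\section{Proofs of the exact constants}\label{app:exact}

We treat each arm separately and drop the index $a$ where possible. We write $\sum^a$ for a sum over the $a$-steps, and define
\[
\Omega_a=\sum\nolimits^a(\Delta Z_i)^2\qquad\text{and}\qquad C_a=-\E\sum\nolimits^a\Delta\log Z_i .
\]
Then, $\KL(P\,\|\,Q)=\sum_aC_a$. Taylor's formula for the logarithm gives $\E\,\Omega_a\le2h^2C_a$.

\subsection{A potential function}

Let $k=\sqrt\lambda=\tanh\big(\frac14\log(h/l)\big)\le\delta/2$. Define
\[
z_1=\frac{l}{1-k},\qquad z_2=\frac{h}{1+k},\qquad c=\frac{1-k}{z_1}=\frac{1+k}{z_2}.
\]
Then, $z_1-l=kz_1$, $h-z_2=kz_2$, and $z_2-z_1=(h-l)/2$. Let $H$ be a function on $(l,h)$ with derivative
\[
H'(z)=\begin{cases}\lambda/(z-l),&l<z\le z_1,\\ 1/z-c,&z_1\le z\le z_2,\\ -\lambda/(h-z),&z_2\le z<h.\end{cases}
\]
The pieces and their derivatives agree at $z_1$ and $z_2$. We have $|zH'(z)|\le k$ exactly on $[z_1,z_2]$, and hence
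\[
H''=-\max\big\{1/z^2,\ (H')^2/\lambda\big\}.
\]
It follows that $H-\log$ is concave, and affine on $[z_1,z_2]$. It also follows that $G=e^{H/\lambda}$ is concave.

\subsection{Proof of Theorem~\ref{thm:rate}}

\textbf{Upper bound:} Let $[l',h']$ be the interval belonging to $\Gamma'$. We use its functions $H$ and $G$ and its constant $\lambda'=\lambda_a(\Gamma')$. Since $G$ is positive and concave on $(l',h')$, every $z\in[l,h]$ satisfies
\[
\frac{G(1)}{G(z)}\le\max\Big\{\frac{1-l'}{l-l'},\frac{h'-1}{h'-h}\Big\}=\frac{\Gamma(\Gamma'-1)}{\Gamma'-\Gamma}.
\]
Let
\[
\Xi=\prod_{i:\,a_i\ne a}\frac{G(Z_i)}{G(Z_{i-1})}\,\frac{w_{i-1}}{w_i}.
\]
Under $P$, each factor has conditional mean $\E_a[G(Z_i)\mid\F_{i-1}]/G(Z_{i-1})\le1$. Thus, $\E\,\Xi\le1$. We split $H(Z_n)-H(1)$ into $a$-steps and other steps, and obtain the pathwise inequality
\begin{equation}\label{eq:pathup}
-\sum\nolimits^a\Delta H(Z_i)\le\lambda'\Big(\log w_n+\log\Xi+\log\frac{\Gamma(\Gamma'-1)}{\Gamma'-\Gamma}\Big).
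\end{equation}
Because $H-\log$ is concave, the left-hand side has mean at least $C_a$. We may assume $\E\log w_n=D_a<\infty$. Since $\E\log\Xi\le0$, summing over $a$ proves Eq.~\eqref{eq:rateup}.

\textbf{Lower bound:} We now use the function $H$ of the interval $[l,h]$ itself. We construct a $P_a$-martingale with $Z_0=1$.
\begin{itemize}
\item At an $a$-step with $Z_{i-1}\in(z_1,z_2)$, move to $z_1$ or $z_2$ while preserving the mean. This is possible because $V_i$ has no atoms. At all other $a$-steps, do not move.
\item Consider a maximal stretch of other steps that starts from $Z_t=z$. On this stretch, set $Z_i=l+(z-l)w_i/w_t$ if $z\le z_1$, and $Z_i=h-(h-z)w_i/w_t$ if $z\ge z_2$. If $z\in(z_1,z_2)$, which can only happen for $t=0$, do not move.
\end{itemize}
Since $w_i/w_t\le1+m$, the process enters $(z_1,z_2)$ by at most $mkz_1$ from the left and by at most $mkz_2$ from the right. Both distances are at most $(z_2-z_1)/2$. In particular, $Z$ stays in $(l,h)$, and $Z_n$ is admissible.

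Consider a stretch that starts outside $(z_1,z_2)$, and let $o\ge0$ be the distance by which its endpoint has entered this interval. If $o=0$, the change of $H(Z)$ is exactly $\lambda$ times the change of $\log w$. Otherwise, we compare $H$ with the continuation of its outer formula. They have the same value and slope at the entry point. Over the distance $o$, the second derivative of the continuation exceeds $H''$ by at most
\[
l^{-2}\big((1-m)^{-2}-(1+m)^{-2}\big)\le8m\Gamma^2 .
\]
The change of $H(Z)$ thus falls short by at most $4m\Gamma^2o^2$. If an $a$-step $i$ follows, then $o\le|\Delta Z_i|$. For a final stretch, $o\le\delta/2$, and the shortfall is at most $\Gamma^2\delta^2/2$. For an initial stretch without movement, it is at most $\lambda\log(1+m)\le\lambda$.

Finally, the concavity of $G$ gives $G(1)\ge\sup G/(\Gamma+1)$, so that $H(Z_n)-H(1)\le\lambda\log(\Gamma+1)$. We add up all changes of $H(Z)$ and use $\lambda(1+\log(\Gamma+1))\le\Gamma^2\delta^2/2$. This yields
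\begin{equation}\label{eq:pathlow}
-\sum\nolimits^a\Delta H(Z_i)\ge\lambda\log w_n-4m\Gamma^2\,\Omega_a-\Gamma^2\delta^2 .
\end{equation}
Since $H-\log$ is affine on $[z_1,z_2]$, the left-hand side has mean $C_a$. With $\E\,\Omega_a\le2\Gamma^2C_a$, we obtain $(1+8m\Gamma^4)\,C_a\ge\lambda D_a-\Gamma^2\delta^2$, which proves Eq.~\eqref{eq:ratelow}. The limit statement follows by letting $\Gamma'\downarrow\Gamma$ after taking the limit in Eq.~\eqref{eq:rateup}. \qed

\subsection{Proof of Theorem~\ref{thm:probit}}

\textbf{Step 1: Every admissible sequence satisfies $\Omega_a\le\sigma_a^2+o_P(1)$.} Fix $\zeta>0$, and let $\Gamma'=1+(1+\zeta)(\Gamma-1)$. Then, $\lambda'\sim(1+\zeta)^2\delta^2/4$, and the last logarithm in Eq.~\eqref{eq:pathup} is bounded. By the concavity of $G$, we have $|H'|\le\lambda'/\min\{l-l',h'-h\}\le C\delta$ on $[l,h]$, where $C$ is constant along the sequence.

Consider the $P$-martingale $M=\sum^aH'(Z_{i-1})\Delta Z_i$. We apply $e^{y-y^2}\le1+y$, which holds for $|y|\le1/2$, to the increments of $\pm M/\delta$. For $\Gamma$ close to $1$, this gives $\E\exp(\pm M/\delta-C^2\Omega_a)\le1$. By Markov's inequality,
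\begin{equation}\label{eq:M}
|M|\le C^2\delta\,\Omega_a+O_P(\delta).
\end{equation}
Since $H''\le-1/h^2$ on $[l,h]$, the left-hand side of Eq.~\eqref{eq:pathup} is at least $\Omega_a/(2h^2)-M$. Markov's inequality also gives $\log\Xi\le O_P(1)$. Therefore, $(\frac12-o(1))\,\Omega_a\le\frac12(1+\zeta)^2\sigma_a^2+o_P(1)$. As $\zeta$ is arbitrary, the claim follows.

\textbf{Step 2: If $m\to0$, the construction above satisfies $\Omega_a\to\sigma_a^2$.} At $a$-steps, this construction only moves within $[z_1,z_2]$. There, $|H'|\le k/l=O(\delta)$ and $H''\ge-1/l^2$. Hence, Eq.~\eqref{eq:M} holds again, and the left-hand side of Eq.~\eqref{eq:pathlow} is at most $\Omega_a/(2l^2)-M$. Since $\lambda\sim\delta^2/4$, we obtain $\Omega_a\ge\sigma_a^2-o_P(1)$. Step~1 gives the reverse inequality.

\textbf{Step 3: The limit.} We have $|r_i|\le\Gamma^2-1\to0$ and $\sum_ir_i^2=(1+o(1))\sum_a\Omega_a$. We use the martingale central limit theorem \cite{McLeish}: if martingale differences are bounded by constants that tend to zero and their sum of squares tends to $\sigma^2$ in probability, then their sum tends to $\mathcal{N}(0,\sigma^2)$ in distribution. Whenever $\sum_ir_i^2\to\sigma^2$, it follows that
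\[
\log L_n=\sum_ir_i-\big(\tfrac12+o(1)\big)\sum_ir_i^2\ \longrightarrow\ \mathcal{N}(-\sigma^2/2,\sigma^2).
\]
Let $F$ be the distribution function of $L_n$ under $P$. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:np}
\sup\{\E[L_nf]:\E f=\alpha\}=1-\int_0^{1-\alpha}F^{-1}(u)\,\mathrm{d}u\ \longrightarrow\ \Phi\big(\Phi^{-1}(\alpha)+\sigma\big).
\end{equation}
The limit follows by dominated convergence, because the integrand is at most $1/\alpha$. Together with Step~2, this shows that the probit shift is attained.

For an arbitrary admissible sequence, append independent increments $r_i=\pm(\Gamma-1)$ with fair signs until $\sum_ir_i^2\ge\sigma^2$. By Step~1, the extended sum of squares tends to $\sigma^2$. Hence, Eq.~\eqref{eq:np} holds for the extended product $L'$. Since $\E[L'\mid V]=L_n$, the supremum for $L_n$ is at most the supremum for $L'$. Applying this to a sequence of nearly optimal families proves the upper bound. \qed

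\end{document}
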